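# Asynchronous Randomized Gauss-Seidel: The Exact Delay Threshold for Consistent and Inconsistent Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Avron, Druinsky and Gupta proved that asynchronous randomized Gauss-Seidel converges linearly on symmetric positive definite systems when the delay $\tau$ is small enough. Their guaranteed rate deteriorates with the delay, and their bound for inconsistent reads is much weaker than their bound for consistent reads.

We find the exact threshold in their model. Let $\beta$ be the step-size, and scale the $n\times n$ matrix to have unit diagonal. If $\beta(\tau+\frac12)\lambda_{\max}/n>3/2$, then on every matrix some schedule makes the method diverge, even with consistent reads. If $\beta(\tau+1)\lambda_{\max}/n<3/2$ and a condition on the sampling noise holds, then the method converges under every schedule, even with inconsistent reads. The noise condition is automatic for small step-sizes, and a condition of its form is necessary. Below the threshold, the rate on ill-conditioned systems is to leading order the true rate of the synchronous method. The main tool is an extension of Myshkis's $3/2$ stability theorem to reads that miss an arbitrary subset of the recent updates.

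## 1 Introduction

An asynchronous solver lets each processor compute with whatever data it finds in memory. This removes waiting, but the data may be stale. Two questions decide whether the exchange is worthwhile: how much staleness the solver can survive, and how many extra iterations the staleness costs.

Avron, Druinsky and Gupta [1] studied these questions for asynchronous randomized Gauss-Seidel (AsyRGS). Their main theorem assumes consistent reads, unit step-size and $2\rho\tau<1$, where $\rho=\|\mathbf A\|_\infty/n$. It shows that about $0.693n/\lambda_{\max}$ iterations multiply the expected squared error by at most $1-(1-2\rho\tau)/(2\kappa)$. To repeat this reduction, one must either synchronize the processors or restrict $\tau$ further in terms of the condition number $\kappa$. For inconsistent reads they need $\beta<1$ and a condition that is quadratic in $\tau$. They ask whether the gap between the two read models is inherent and whether synchronization is needed. They also leave the case of non-atomic writes open.

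We show that the behavior of AsyRGS is governed by two numbers,
$$
\frac{\beta\tau\lambda_{\max}}{n}\qquad\text{and}\qquad\beta^2\rho_2\tau ,
$$
where $n\rho_2$ is the largest squared Euclidean norm of a row. The first controls the stability of the expected iterate. Its critical value is $3/2$, for every matrix and in both read models. The second controls the feedback of sampling noise and must stay below a multiple of $2-\beta$. Within these limits, the expected squared error after $m$ iterations decays like
$$
\exp\big(-(2-O(\lambda_{\min}))\,\beta\lambda_{\min}m/n\big)
$$
without any synchronization. The constant $2$ cannot be improved even when $\tau=0$. Thus, to leading order, delay affects only the prefactor in the bound.

The results have limitations. As in [1], the delays must be independent of the random choices. The constants in the general bound are not computed, and they grow near the threshold. For this reason we also give an explicit bound that implies the main theorem of [1]. Finally, the necessary and the sufficient noise conditions agree only when the first number is small and the rows have equal norms.

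Section 2 discusses related work, and Section 3 describes the model. Section 4 proves the scalar $3/2$ theorem. Section 5 contains the main convergence bound, and Section 6 the matching negative results. Section 7 gives the explicit bound, Section 8 treats non-atomic writes, and Section 9 concludes.

### Setup and Notation

We solve $\mathbf{Ax}=\mathbf b$, where $\mathbf A\in\mathbb R^{n\times n}$ is symmetric positive definite. After diagonal scaling we may assume that $\mathbf A$ has unit diagonal. Its extreme eigenvalues then satisfy $\lambda_{\min}\le1\le\lambda_{\max}\le n$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. The solution is $\mathbf x^\star$, and
$$
E_m=\mathbb E\|\mathbf x_m-\mathbf x^\star\|_{\mathbf A}^2,\qquad \rho=\frac{\|\mathbf A\|_\infty}{n},\qquad \rho_2=\frac1n\max_i(\mathbf A^2)_{ii}.
$$
Since $\mathbf A^2\preceq\lambda_{\max}\mathbf A$ and $\lambda_{\max}\le\min(\|\mathbf A\|_\infty,\|\mathbf A\|_F)$, we have
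$$
\rho_2\le\lambda_{\max}/n\le\min(\rho,\sqrt{\rho_2}). \tag{1}
$$
We write $x^\pm=\max(\pm x,0)$. Given $\theta\in(0,3/2)$, the letters $C$ and $c$ denote positive constants that depend only on $\theta$ and may change from line to line.

## 2 Related Work

Asynchronous relaxation goes back to Chazan and Miranker [2]. For synchronous randomized Gauss-Seidel, Leventhal and Lewis [3] and Griebel and Oswald [4] proved the contraction factor $1-\beta(2-\beta)\lambda_{\min}/n$. Such one-step bounds are known to underestimate the long-run speed; see Agaskar, Wang and Lu [5] for the Kaczmarz method.

The closest work after [1] is by Carson and Ma [6]. They prove linear convergence with inconsistent reads and no synchronization when $2-\beta-2\beta(\sqrt{\rho\tau}+\rho\tau)>0$. Their guaranteed rate is proportional to the left-hand side. They also cover distributed memory, which we do not. Coleman [7] extends the analysis of [1] to residual-weighted sampling.

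For general convex objectives, Liu et al. [8] and Liu and Wright [9] proved linear speedup of asynchronous coordinate descent. The best bound in this line is due to Cheung, Cole and Tao [10]. In our notation it gives the factor $1-\lambda_{\min}/(3n)$ for $\tau=O(\rho_2^{-1/2})$, and this order is tight for a family of functions [11]. Their model is more general than ours, since delays may depend on the random choices. By (1), both $1/\rho$ and $\rho_2^{-1/2}$ are at most $n/\lambda_{\max}$, and they can be smaller by a factor of order $\sqrt n$.

The constant $3/2$ comes from the theory of scalar delay equations. It is due to Myshkis [12], with extensions by Yorke [13] and by Erbe, Xia and Yu [14]; see also Malygina [15]. The classical argument requires the delayed value to lie between the extreme recent values of the solution. Inconsistent reads violate this requirement. If a quantity moves from $0$ to $1$ and back, a read that sees only the second update returns $-1$. To our knowledge, the persistence of the constant $3/2$ under such reads is new.

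We borrow several techniques. Arjevani, Shamir and Srebro [16] analyze fixed delays on quadratics one eigenvector at a time. Carson and Ma [6] split each update into its mean and a martingale difference. Mean-square stability is related to the squared norm of a fundamental solution in Appleby, Mao and Riedle [17]. Our autocorrelation computation in Section 6 is a discrete analogue of one by Küchler and Mensch [18]. The use of an adjoint trajectory in Section 4 is in the spirit of variational methods for switched systems [19].

## 3 Asynchronous Randomized Gauss-Seidel (AsyRGS)

Each processor repeatedly picks a random row, computes that entry of the residual from shared memory, and adds $\beta\in(0,2)$ times the result to the corresponding unknown. We use the two models of [1].

**Inconsistent Read Model.** The directions $\mathbf d_0,\mathbf d_1,\dots$ are independent, uniformly random coordinate vectors, and
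$$
\mathbf x_{j+1}=\mathbf x_j+\boldsymbol\Delta_j,\quad
\boldsymbol\Delta_j=\beta\mathbf d_j\mathbf d_j^{\mathsf T}\mathbf r_j,\quad
\mathbf r_j=\mathbf b-\mathbf A\mathbf x_{K(j)},\quad
\mathbf x_{K(j)}=\mathbf x_0+\sum_{t\in K(j)}\boldsymbol\Delta_t. \tag{2}
$$
The *schedule* $K(0),K(1),\dots$ is arbitrary subject to
$$
\{t:0\le t<j-\tau\}\subseteq K(j)\subseteq\{0,\dots,j-1\}.
$$
It is independent of the directions, so we condition on it and treat it as fixed. We write $K^-(j)=\{0,\dots,j-1\}\setminus K(j)$.

**Consistent Read Model.** In addition, $K(j)=\{0,\dots,k(j)-1\}$ for some $k(j)$, so that $\mathbf x_{K(j)}=\mathbf x_{k(j)}$.

Since $\mathbf r_j$ is determined by the earlier directions, every fixed matrix $\mathbf B$ satisfies
$$
\mathbb E\,\boldsymbol\Delta_j^{\mathsf T}\mathbf B\boldsymbol\Delta_j=\frac{\beta^2}{n}\sum_i\mathbf B_{ii}\,\mathbb E(\mathbf r_j)_i^2. \tag{3}
$$

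We reduce (2) to a deterministic scalar iteration. A *response* with gain $a>0$ is a pair of sequences
$$
v_j=s_j-a\sum_{t\in K(j)}v_t,\qquad y_j=1-a\sum_{t<j}v_t\qquad(j\ge0),
$$
where $K$ is a schedule, $s_j\in\{0,1\}$, and $s_j=1$ for $j\ge\tau$. Here $y_j$ is the effect of a unit perturbation on the iterate, and $v_j$ is its effect on the value read. The response is *consistent* if $K$ is consistent and $s_j=0$ only when $K(j)=\emptyset$. Every response satisfies
$$
|v_j|,|y_j|\le(1+a)^j,\qquad v_j-y_j=s_j-1+a\sum_{t\in K^-(j)}v_t. \tag{4}
$$

Fix an orthonormal eigenbasis of $\mathbf A$. For an eigenvector with eigenvalue $\lambda$, put $a=\beta\lambda/n$. Let $e_j$, $\hat e_j$ and $D_j$ be the components of $\mathbf x_j-\mathbf x^\star$, $\mathbf x_{K(j)}-\mathbf x^\star$ and $\boldsymbol\Delta_j$ along it. Set $\xi_j=D_j+a\hat e_j$ and $\xi_{-1}=e_0$.

**Lemma 1.** *The variables $\xi_{-1},\xi_0,\dots$ are orthogonal in $L^2$, and $\mathbb E\xi_j^2=\mathbb ED_j^2-a^2\mathbb E\hat e_j^2$ for $j\ge0$. There are deterministic responses $(v^{(t)},y^{(t)})$ with gain $a$ such that*
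$$
\hat e_j=\sum_{t=-1}^{j-1}v^{(t)}_{j-t-1}\xi_t,\qquad e_j=\sum_{t=-1}^{j-1}y^{(t)}_{j-t-1}\xi_t. \tag{5}
$$
*If the schedule is consistent, so are the responses.*

*Proof.* Given the earlier directions, $D_j$ has mean $-a\hat e_j$. This proves the first sentence. Next,
$$
\hat e_j=e_0+\sum_{t\in K(j)}(\xi_t-a\hat e_t),\qquad e_j=e_0+\sum_{t<j}(\xi_t-a\hat e_t).
$$
These equations are linear in the $\xi_t$. The coefficients of $\xi_t$ form the response with schedule $\{i\ge0:t+1+i\in K(t+1+j)\}$, in which $s_j$ indicates whether $t\in K(t+1+j)$. For $t=-1$ we take $s_j\equiv1$. ∎

## 4 A 3/2 Theorem for Inconsistent Reads

**Theorem 2.** *For every $\theta<3/2$ there is a constant $C_0$ such that every response with $a(\tau+1)\le\theta$ satisfies*
$$
|v_j|,|y_j|\le C_0e^{-a'j},\qquad\text{where } a'=\frac{a}{1+C_0a(\tau+1)}.
$$

The proof works in continuous time. With inconsistent reads, the largest readable value can increase even below the threshold, so we do not bound it directly. Instead we pair the trajectory with an adjoint trajectory, built backward in time so that a large pairing stays large. We then show that a large pairing forces the adjoint to decay, which is a contradiction.

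Put $T=3/2$ and $\gamma=\max(0.99,2\theta/3)<1$. A *path* is a pair $(y,v)$ with $v$ locally bounded and measurable, $y$ absolutely continuous, and $y'=-v$. Its *envelopes* are
$$
\begin{aligned}
H(t)&=y(t)+\int_{t-T}^tv^+=y(t-T)+\int_{t-T}^tv^-,\\
L(t)&=-y(t)+\int_{t-T}^tv^-=-y(t-T)+\int_{t-T}^tv^+.
\end{aligned}
$$
A read that misses any part of the last $T$ time units returns a value in $[-L,H]$. In particular $-L\le y\le H$. Negating the path exchanges $H$ and $L$.

The path is *admissible* on an interval if $-\gamma L\le v\le\gamma H$ there. It is *weakly admissible* if $v^+\le\gamma H^+$ and $v^-\le\gamma L^+$ there. We have $H'(t)=v^-(t)-v^+(t-T)$, and symmetrically for $L$. So a path that is weakly admissible with $|v|\le1$ on $[t-2T,t]$ satisfies
$$
v^+(t-g)\le\min(1,H(t)^++g),\qquad v^-(t-g)\le\min(1,L(t)^++g)\qquad(0\le g\le T). \tag{6}
$$

**Lemma 3.** *Suppose a path is weakly admissible with $|v|\le1$ on $[t-3T,t]$. Put $t_0=t-T$, $\bar y=y(t_0)$, $\ell=\min(1,L(t_0)^+)$, $J=\{s\in[t_0,t]:v(s)<0\}$ and*
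$$
Q=\bar y+\int_J\min(1,L(s))\,ds.
$$
*If $Q>1$, then $\bar y>1/2$ and $\bar y+\ell^2/2>0.9$.*

*Proof.* Let $\alpha=|J|$ and $\varphi(r)=\int_0^r\min(1,\ell+g)\,dg$. For $s\in[t_0,t]$ let $r(s)=|J\cap[s,t]|$ and $h=t-s-r(s)\ge0$. Then
$$
L(s)=-\bar y+\int_{t_0}^sv^++\int_{s-T}^{t_0}v^-.
$$
The first integral is at most $T-\alpha-h$. By (6) at $t_0$, the second is at most $\varphi(t-s)\le\varphi(r(s))+h$. Changing variables from $s\in J$ to $r(s)$ gives
$$
Q\le\bar y+\int_0^\alpha\min\big(1,\,T-\alpha-\bar y+\varphi(r)\big)\,dr. \tag{7}
$$
If $\bar y\le1/2$, then $\varphi(r)\le r$ yields $Q\le\bar y+\int_0^{T-\bar y}\min(1,u)\,du=1$.

It remains to show that $Q\le1$ when $1/2<\bar y\le0.9-\ell^2/2$. By (7),
$$
Q\le\bar y(1-\alpha)+\alpha(\tfrac32-\alpha)+\int_0^\alpha\varphi. \tag{8}
$$

*Case $\alpha\ge2/3$.* Put $x=1-\ell$. Then $\int_0^\alpha\varphi=\alpha^2/2-W$, where
$$
W=\int_0^\alpha(\alpha-g)(x-g)^+dg\ \ge\ x^2\int_0^{2/3}(\tfrac23-u)(1-u)\,du=\tfrac{14}{81}x^2.
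$$
Maximizing the other terms of (8) over $\alpha$ gives $Q\le1+(\bar y-\frac12)^2/2-W$. Also
$$
0<\bar y-\tfrac12\le x-\tfrac{x^2}2-0.1\le\tfrac47x,
$$
where the last step holds because $x^2/2-3x/7+0.1$ has no real root. Since $8/49<14/81$, we get $Q\le1$.

*Case $\alpha<2/3$.* Insert $\bar y\le0.9-\ell^2/2$ and $\varphi(r)\le\ell r+r^2/2$ into (8), and maximize over $\ell$. This gives
$$
Q-1\le-0.1(3\alpha-1)^2+\alpha^2\big(\psi(\alpha)-0.1\big),\qquad \psi(\alpha)=\frac\alpha6+\frac{\alpha^2}{8(1-\alpha)}.
$$
The function $\psi$ is increasing and convex, with $\psi(0.4)=0.1$ and $\psi(2/3)=5/18$. This settles $\alpha\le0.4$. For $\alpha=0.4+u$ with $u>0$, convexity gives $\psi(\alpha)-0.1\le2u/3$. Concavity gives $3-1/\alpha\ge\frac12+\frac{15}4u$, so $0.1(3-1/\alpha)^2\ge3u/4$. Again $Q\le1$. ∎

An *adjoint path* is a pair $(z,w)$ whose time reversal $(z(-t),w(-t))$ is a path. Thus $z'=w$, and its envelopes are
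$$
\tilde H(s)=z(s)+\int_s^{s+T}w^+,\qquad\tilde L(s)=-z(s)+\int_s^{s+T}w^-.
$$
The definitions and facts above apply to it with time reversed. The *pairing* of a path and an adjoint path is
$$
\Pi(s)=-y(s)z(s)+\iint_{r<s<u<r+T}\big(v(r)w(u)\big)^+\,dr\,du.
$$
Differentiation gives, almost everywhere,
$$
\Pi'=(v^+\tilde H+v^-\tilde L)-(w^+H+w^-L). \tag{9}
$$

**Lemma 4.** *Suppose the path is weakly admissible with $|v|\le1$ on $[s-2T,s]$, and that $|w|\le1$ on $[s,s+T]$. Put $\sigma=\int_s^{s+T}w^-$. Suppose that at time $s$, for some $\varepsilon\ge0$,*
$$
\tilde H=1,\qquad\tilde L\ge0,\qquad\sigma\le\tfrac12,\qquad L\le1,\qquad H\le\tilde L+\varepsilon.
$$
*Then $\Pi(s)\le0.889+\varepsilon$.*

*Proof.* At time $s$ we have $\int_s^{s+T}w^+=1-z$ and $\tilde L=\sigma-z$. Also $1+\tilde L=\int_s^{s+T}|w|\le3/2$. Hence $\tilde L\le1/2$ and $|z|\le1/2$. By the definition of the pairing,
$$
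\Pi\le-yz+\int_0^T\big[\min(1-z,T-g)\,v^+(s-g)+\min(\sigma,T-g)\,v^-(s-g)\big]dg.
$$
For each $g$, at most one of $v^\pm(s-g)$ is nonzero.

*Case $z\ge0$.* Put $p=\frac12-z\ge\tilde L$. Use $-yz\le z-z\int_{s-T}^sv^-$, and move this integral into the bracket. The coefficient of $v^-$ is then at most $\min(p,T-g)$. By (6), the integrand is at most $\max\{(\frac12+p)(p+g),\,p\}+\varepsilon$ for $g\le1-p$. For larger $g$ it is at most $T-g$. Integrating,
$$
\begin{aligned}
\Pi&\le z+(\tfrac12+p)\frac{1-p^2}2+\frac{p^2z^2}{1+2p}+\frac{(\frac12+p)^2}2+\varepsilon\\
&=\frac78+\frac{p^2z}2+\frac{p^2z^2}{1+2p}+\varepsilon\ \le\ \frac78+\frac1{108}+\frac1{256}+\varepsilon\ \le\ 0.889+\varepsilon .
\end{aligned}
$$

*Case $z<0$.* Put $q=-z$, so that $\sigma\le\frac12-q$. Use $-yz=qH-q\int_{s-T}^sv^+$, with $H\le\frac12+\varepsilon$. The coefficient of $v^+$ becomes $\min(1,T-q-g)$. The integrand is then at most $\frac12+g+\varepsilon$ on $[0,\frac12]$, at most $T-q-g$ on $[\frac12,1]$, and at most $T-g$ on $[1,T]$. Therefore
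$$
\Pi\le\tfrac q2+\tfrac38+(\tfrac38-\tfrac q2)+\tfrac18+\varepsilon=\tfrac78+\varepsilon.\qquad∎
$$

**Lemma 5.** *Let $k$ be the least integer with $\gamma^k\le1/4$, and let $T_1=12k+3T$. If a path is admissible with $H,L\le1$ on $[t-T_1,t]$, then $H(t),L(t)\le(9+\gamma)/10$.*

*Proof.* By symmetry it suffices to bound $H(t)$. Suppose that $H(t)>(9+\gamma)/10$. In the notation of Lemma 3, admissibility gives $H(t)\le\bar y+\gamma(Q-\bar y)$. So either $\bar y>0.9$ or $Q>1$. In both cases $\bar y+\ell^2/2>0.9$.

*Step 1: constructing the adjoint.* Set $w=-\gamma$ on $(t_0,t_0+\ell)$. From $t_0+\ell$ onward, set $w=0$ and $z=-1$. On $[t_0,\infty)$ we then have $\tilde L=1$ and $\tilde H\le0$, so this part is weakly admissible. Moreover,
$$
\Pi(t_0)=\bar y+\gamma\int_0^\ell\Big(\int_{t_0+u-T}^{t_0}v^--\bar y\Big)du\ \ge\ \bar y+\gamma\int_0^\ell(\ell-u)\,du\ >\ 0.895.
$$

We extend the adjoint backward over $\mathcal I=[t_0-12k,t_0]$. Let
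$$
M=\max\{pq:\ -L\le p\le H,\ -\tilde L\le q\le\tilde H\}=\max_{q\in\{\tilde H,-\tilde L\}}(q^+H+q^-L).
$$
Partition $\mathcal I$ into short cells and treat them from right to left. On each cell impose either $w=\gamma\tilde H$ or $w=-\gamma\tilde L$, according to which choice of $q$ attains $M$ at the right endpoint. This is a Volterra equation with a Lipschitz nonlinearity, so it has a unique solution. The solution is admissible.

By Gronwall's inequality, $w$ is bounded independently of the partition. All four envelopes therefore have Lipschitz constants independent of the partition. With $\varepsilon=1/(12000k)$, a sufficiently fine partition gives
$$
w^+H+w^-L\ge\gamma(M-\varepsilon)\qquad\text{on }\mathcal I. \tag{10}
$$
Admissibility of the original path gives $v^+\tilde H+v^-\tilde L\le\gamma M$. By (9) we get $\Pi'\le\varepsilon$, and so
$$
\Pi>0.894\qquad\text{on }\mathcal I. \tag{11}
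$$

*Step 2: a sign rule.* We claim that for $s\in\mathcal I$ and $m>0$,
$$
\text{if }|w|\le m\text{ on }[s,s+3T]\text{ and }m<\tilde H(s)\le1.001,\text{ then }w(s)\ge0. \tag{12}
$$
Divide the adjoint by $h=\tilde H(s)$, and put $\gamma_1=\max(\gamma,m/h)<1$. The scaled adjoint satisfies $w^-\le\gamma_1\min(1,\tilde L^+)$ on $[s,s+T]$. Let $\bar z$ be its value at $s+T$, and let $\tilde Q$ be the quantity of Lemma 3 for its time reversal. Then
$$
1=\bar z+\sigma\le\bar z+\gamma_1(\tilde Q-\bar z).
$$
If $\bar z\le1/2$, Lemma 3 gives $\tilde Q\le1$, and the right-hand side is less than $1$. Hence $\bar z>1/2$ and $\sigma<1/2$.

Now suppose that $w(s)<0$. Before scaling, (10) and $L\le1$ give
$$
\gamma\tilde L\ge w^-\ge w^-L\ge\gamma(H\tilde H-\varepsilon).
$$
So $\tilde L>0$ and $H\le\tilde L/h+\varepsilon/h$. Lemma 4, applied to the scaled adjoint, gives $\Pi(s)\le0.889h+\varepsilon<0.894$. This contradicts (11) and proves (12).

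In backward time, the derivative of $\tilde H$ is $w^-(s)-w^+(s+T)$. So $\tilde H$ does not increase in backward time where the hypotheses of (12) hold. Negating both paths gives the corresponding statement for $\tilde L$.

*Step 3: the adjoint decays.* As long as both adjoint envelopes are at most $\min(1.001,1/\gamma)$, we have $|w|\le1$. By (12) with $m=1$, neither envelope then increases while it exceeds $1$. By continuity, $\tilde H,\tilde L\le1$ throughout $\mathcal I$.

Let $s_i=t_0-12i$. Suppose that $i<k$ and that $\tilde H,\tilde L\le\gamma^i$ on $[s_k,s_i]$. Then $|w|\le m:=\gamma^{i+1}$ there, so (12) applies for $s\le s_i-3T$. In that range, once $\tilde H$ is at most $m$, it stays so in backward time.

Suppose that $\tilde H>m$ on a subinterval $[u,u']$ of that range. Then $w\ge0$ on $[u,u']$. For $s\in[u,u'-T]$ it follows that $\tilde H(s)=z(s+T)$ and $\tilde L(s)=-z(s)$. On $[u+T,u'-T]$ we therefore have $m<z\le1$ and $z'=w\ge\gamma z>\gamma m$. Since $m>\gamma/4$,
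$$
u'-u\le2T+\frac1{\gamma m}<7.5=12-3T.
$$
Thus $\tilde H\le\gamma^{i+1}$ on $[s_k,s_{i+1}]$, and likewise for $\tilde L$.

By induction, $|z(s_k)|\le1/4$ and $|w|\le1/4$ on $[s_k,s_k+T]$. Then $\Pi(s_k)\le\frac14+\frac14\cdot\frac{T^2}2<0.894$, contradicting (11). ∎

*Proof of Theorem 2.* Let $h=a/\gamma$, so that $(\tau+1)h\le T$. Define a path by $y(0)=1$ and $v(t)=\gamma v_j$ for $t\in[jh,(j+1)h)$. Then $y(jh)=y_j$.

Let $t\ge T$ lie in cell $j$. Then $j\ge\tau$, and (4) gives $v_j=y(t)+\int_Ov$. Here $O\subseteq[t-T,t]$ consists of $[jh,t]$ and the cells indexed by $K^-(j)$. Hence $-L(t)\le v_j\le H(t)$, and the path is admissible on $[T,\infty)$.

By (4), the envelopes are at most $C$ on $[T,T+T_1]$. By Lemma 5 and homogeneity, $\max(H,L)$ at any later time is at most $(9+\gamma)/10$ times its maximum over the preceding $T_1$ time units. So it decays exponentially, and
$$
|v_j|,|y_j|\le Ce^{-caj}.
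$$
This proves the theorem when $x:=a(\tau+1)>1/10$, provided $C_0\ge\max(C,10/c)$.

For $x\le1/10$, put $q=1-a(1-3x)$, so that $q^\tau\ge0.9$. We show that $|y_j|\le2q^j$ and $|v_j|\le4q^j$. For $j\le\tau$ this follows from (4). For $j\ge\tau$, (4) and induction give $|v_j-y_j|\le5xq^j$. Hence $|v_j|\le4q^j$, and
$$
|y_{j+1}|\le(1-a)|y_j|+5axq^j\le2q^{j+1}.
$$
Finally, $q\le e^{-a/(1+5x)}$. ∎

## 5 Convergence Bound with Inconsistent Reads

Noise enters the iteration through the squared norm of a response, so we bound that norm first.

**Lemma 6.** *For every $\theta<3/2$ there is a constant $\chi$ such that, for every response with $a(\tau+1)\le\theta$, the sum $G=\sum_jv_j^2$ satisfies*
$$
\frac{2aG}{1+a^2G}\le1+\chi a\tau.
$$
*If also $a\tau\le\vartheta<1$, we may take $\chi=(1+\vartheta/2)/(1-\vartheta)$. For consistent responses we may then take $\chi=1/(1-\vartheta)$.*

*Proof.* Summing $y_j^2-y_{j+1}^2=2av_jy_j-a^2v_j^2$ gives $2a\sum_jv_jy_j=1+a^2G$. Now apply (4) and $2|v_jv_t|\le v_j^2+v_t^2$:
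$$
2aG\le1+a^2G+a^2\sum_j\big(\tau+\min(j,\tau)\big)v_j^2+2a\sum_{j:\,s_j=0}|v_j|.
$$
Theorem 2 gives $aG\le C$ and $|v_j|\le C$. So the last two terms are at most $Ca\tau$, which proves the first assertion.

For a consistent response the last sum is zero, and $2aG(1-a\tau)\le1+a^2G$. In general, $s_j=0$ implies $j<\tau$ and $|v_j|\le a\sum_{t<j}|v_t|$. The last term is therefore at most
$$
a^2\sum_{t<\tau}(\tau-1-t)(v_t^2+1)\le a^2\sum_{t<\tau}(\tau-t)v_t^2+\frac{a^2\tau^2}2.
$$
Hence $2aG(1-a\tau)\le(1+a^2\tau^2/2)(1+a^2G)$. Dividing by $1-a\tau$ gives the two explicit values. ∎

**Theorem 7.** *For every $\theta<3/2$ there are constants $\chi$ and $C$, depending only on $\theta$, with the following properties. Consider iteration (2) with any schedule and any starting vector. Suppose that*
$$
\frac{\beta(\tau+1)\lambda_{\max}}n\le\theta\qquad\text{and}\qquad\nu:=2-\beta-\chi\beta^2\rho_2\tau>0.
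$$

*(a) For every $\delta\ge C\lambda_{\min}/\nu$ and every $m\ge0$,*
$$
E_m\le\frac C\nu\Big(1+\frac1\delta\Big)\exp\Big(-\frac{2\beta\lambda_{\min}}{(1+\delta)n}\,m\Big)E_0. \tag{13}
$$

*(b) If $\vartheta=\beta\tau\lambda_{\max}/n<1$, then $\chi$ may be replaced by $(1+\vartheta/2)/(1-\vartheta)$. For consistent reads it may be replaced by $1/(1-\vartheta)$.*

*Proof.* Let $\chi$ be the smallest applicable value from Lemma 6. This suffices, since the conclusion weakens as $\nu$ decreases. We use the abbreviations
$$
\mu=\frac{\beta\lambda_{\min}}{(1+\delta)n},\qquad\Lambda=1+\frac1\delta,\qquad\omega_j=e^{2\mu(j+1)}.
$$

*One eigenvector.* Fix an eigenvalue $\lambda$, with $a=\beta\lambda/n$ and $a'$ as in Theorem 2. Since $\nu\le2$, we may assume $\delta\ge3C_0\lambda_{\min}$. As $\beta(\tau+1)/n\le3/2$,
$$
\frac\mu{a'}=\frac\mu a+C_0\mu(\tau+1)\le\frac{1+\delta/2}{1+\delta},\qquad\text{so}\qquad a'-\mu\ge\frac{a'}{2\Lambda}\ge\frac a{C\Lambda}. \tag{14}
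$$
The derivative of $1/(e^x-1)$ is at most $1/x^2$ in absolute value. Theorem 2 therefore gives, for every response,
$$
\begin{aligned}
2a\sum_j(\omega_j-1)v_j^2&\le2aC_0^2e^{2a'}\Big[\frac1{e^{2(a'-\mu)}-1}-\frac1{e^{2a'}-1}\Big]\\
&\le\frac{C\mu}{a'-\mu}\le\frac{C_1\lambda_{\min}}{\delta\lambda},
\end{aligned}
$$
where $C_1$ depends only on $\theta$. Let $\Gamma=\sup_t\sum_j\omega_j(v_j^{(t)})^2$, taken over the responses in Lemma 1. The function $x/(1+a^2x)$ is increasing and $1$-Lipschitz on $[0,\infty)$. So Lemma 6 gives
$$
\frac{2a\Gamma}{1+a^2\Gamma}\le g(\lambda):=1+\chi a\tau+\frac{C_1\lambda_{\min}}{\delta\lambda}.
$$

Put $V=\sum_{j<m}\omega_j\mathbb E\hat e_j^2$ and $W=\sum_{j<m}\omega_j\mathbb ED_j^2$. Since $\omega_j=\omega_t\omega_{j-t-1}$, Lemma 1 gives $V\le\Gamma(e_0^2+W-a^2V)$. Consequently
$$
2aV\le g(\lambda)(e_0^2+W). \tag{15}
$$

*Summing over eigenvectors.* Let
$$
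R=\frac1n\sum_{j<m}\omega_j\mathbb E\|\mathbf r_j\|_2^2,\qquad\mathbf B=\mathbf Ag(\mathbf A)=\mathbf A+\frac{\chi\beta\tau}n\mathbf A^2+\frac{C_1\lambda_{\min}}\delta\mathbf I.
$$
Then $\mathbf B\preceq C\Lambda\mathbf A$. If the constant in the hypothesis on $\delta$ is at least $4C_1$, then
$$
\beta\max_i\mathbf B_{ii}\le\beta+\chi\beta^2\rho_2\tau+\frac\nu2=2-\frac\nu2.
$$
Multiply (15) by $\lambda$, sum over the eigenbasis, and use (3). This gives
$$
2\beta R\le C\Lambda E_0+\Big(2-\frac\nu2\Big)\beta R,\qquad\text{so}\qquad\beta R\le\frac{C\Lambda}\nu E_0. \tag{16}
$$
Finally, (5) and Theorem 2 give $e^{2\mu m}\mathbb Ee_m^2\le C_0^2(e_0^2+W)$. Multiplying by $\lambda$ and summing yields $e^{2\mu m}E_m\le C_0^2(E_0+\beta^2R)$. Together with (16), this proves (13). ∎

**Discussion:**

- The delay enters (13) only through $\nu$ and the constant $C$. For fixed $\theta$ and $\nu$, the exponent is $(2-O(\lambda_{\min}))\beta\lambda_{\min}/n$ per iteration. For comparison, at $\beta=1$ the bound of [1] with synchronization corresponds to about $0.72(1-2\rho\tau)\lambda_{\min}/n$.
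- For $\beta=1$, $\tau\ge1$ and consistent reads, assertion (b) shows that $\rho_2\tau+\tau\lambda_{\max}/n<1$ suffices, provided $(\tau+1)\lambda_{\max}/n<3/2$. By (1), both conditions follow from $2\rho\tau<1$.
- For $\beta=1$, $\tau\ge1$ and inconsistent reads, $\tau\lambda_{\max}/n<\sqrt6-2\approx0.449$ suffices. The theorem of [1] excludes $\beta=1$ in this model, and that of [6] requires $\rho\tau<0.134$.
- The gain can grow with $n$. Let $\mathbf S$ be a symmetric conference matrix: it has zero diagonal, off-diagonal entries $\pm1$, and $\mathbf S^2=(n-1)\mathbf I$. Take $\mathbf A=\mathbf I+(1-\epsilon)\mathbf S/\sqrt{n-1}$ with $0<\epsilon\le1/2$. At unit step-size, the bounds of [1, 6, 10] require $\tau=O(\sqrt n)$. Theorem 7 allows $\tau\le n/5$.

## 6 Limits on the Rate and the Delay

The next theorem shows that the exponent in (13) and both hypotheses of Theorem 7 reflect the true behavior of the method. The schedule in (b) is a discrete form of Myshkis's classical example.

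**Theorem 8.** *The following statements hold for every $\mathbf A$ in the consistent read model.*

*(a) For the schedule $k(j)=j$ and a suitable $\mathbf x_0\ne\mathbf x^\star$, we have $E_m\ge(1-\beta\lambda_{\min}/n)^{2m}E_0$ for all $m$.*

*(b) If $\beta(\tau+\frac12)\lambda_{\max}/n>3/2$, then for some schedule and starting vector, $E_m$ grows exponentially along an arithmetic progression.*

*(c) Let $\rho_2^-=\frac1n\min_i(\mathbf A^2)_{ii}$. Suppose that $\beta(\tau+1)\lambda_{\max}/n<3/2$ and $\beta^2\rho_2^-\tau\ge2-\beta$. Then for $k(j)=\max(0,j-\tau)$ and every $\mathbf x_0\ne\mathbf x^\star$, we have $\sum_mE_m=\infty$.*

*Proof.* **(a)** Take $\mathbf x_0-\mathbf x^\star$ to be an eigenvector for $\lambda_{\min}$. Then $\mathbb Ee_m=(1-a)^me_0$, and Jensen's inequality gives the claim.

**(b)** Let $a=\beta\lambda_{\max}/n<2$. The hypothesis forces $\tau\ge1$ and $i:=\lfloor1/a\rfloor\le\tau$. Divide time into periods of length $N=\tau+1+i$. Let $k(j)$ be the larger of $j-\tau$ and the start of the current period.

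Start from a unit eigenvector for $\lambda_{\max}$, so that $e_0=1$. We have $\mathbb Ee_{j+1}=\mathbb Ee_j-a\,\mathbb Ee_{k(j)}$. Hence $\mathbb Ee_j=1-aj$ for $j\le\tau+1$, and
$$
\mathbb Ee_N=1-a(\tau+1)-a\sum_{s=1}^i(1-as).
$$
The trapezoid rule overestimates the integral of the convex function $(1-u)^+$ over $[0,\infty)$. Thus $a/2+a\sum_{s=1}^i(1-as)\ge1/2$, and
$$
\mathbb Ee_N\le\tfrac12-a(\tau+\tfrac12)<-1.
$$
Each period multiplies the mean by this number. Jensen's inequality completes the proof.

**(c)** For this schedule, all responses with $t\ge0$ in Lemma 1 coincide. Setting $y_j=0$ for $j<0$, they satisfy $v_j=y_{j-\tau}$, and they decay by Theorem 2. Let $c_k=\sum_jy_jy_{j+k}$, so that $c_{-k}=c_k$. The recursion $y_{j+1}=y_j-ay_{j-\tau}$ gives
$$
2ac_\tau=1+a^2c_0,\qquad c_{k+1}-c_k=-ac_{\tau-k}\quad(k\ge0).
$$
In particular $c_0,c_\tau>0$. Differencing once more gives $c_{k+1}-2c_k+c_{k-1}=-a^2c_k$ for $0<k<\tau$. Define $\phi\in(0,\pi)$ by $\sin(\phi/2)=a/2$. Then $\phi\tau\le\pi a\tau/2<\pi$, and
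$$
c_k=\frac{c_0\sin\phi(\tau-k)+c_\tau\sin\phi k}{\sin\phi\tau}>0\qquad(0\le k\le\tau).
$$
So $c_k$ decreases on this range, and $c_0=c_\tau+a\sum_{k=1}^\tau c_k\ge(1+a\tau)c_\tau$. That is,
$$
\frac{2ac_0}{1+a^2c_0}\ge1+a\tau.
$$

Suppose that $\sum_mE_m<\infty$. Define $V$, $W$ and $R$ as in Section 5, with $\mu=0$ and $m=\infty$. They are finite, and Lemma 1 gives $V\ge e_0^2+c_0(W-a^2V)$. Hence $2aV\ge(1+a\tau)W$, with strict inequality when $e_0\ne0$. Multiplying by $\lambda$, summing and using (3) gives
$$
2\beta R>\beta^2(1+\beta\tau\rho_2^-)R.
$$
This contradicts the hypothesis. ∎

Call $(\beta,\tau)$ *safe* for $\mathbf A$ if $E_m\to0$ for every schedule and every starting vector.

**Corollary 9.** *For every $\epsilon\in(0,1)$ there is $\eta>0$ such that the following holds in each of the two read models. Suppose that $\beta\le1$, $\tau\ge1/\eta$ and $\beta n\rho_2\le\eta\lambda_{\max}$. Then $(\beta,\tau)$ is safe if $\beta\tau\lambda_{\max}/n\le3/2-\epsilon$, and it is not safe if $\beta\tau\lambda_{\max}/n\ge3/2$.*

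*Proof.* In the first case $\beta^2\rho_2\tau\le3\eta/2$. For small $\eta$, Theorem 7 therefore applies with $\theta=(3-\epsilon)/2$. The second case follows from Theorem 8(b). ∎

**Discussion:**

- By (1), the condition $\beta n\rho_2\le\eta\lambda_{\max}$ holds for every matrix once $\beta\le\eta$. So for every matrix, the critical step-size is $(\frac32+o(1))\,n/(\tau\lambda_{\max})$ as $\tau\to\infty$. It is the same in both read models, which answers the question of [1] about the gap between them.
- At unit step-size, the critical delay is $(\frac32+o(1))\,n/\lambda_{\max}$ for any family of matrices with $n\rho_2\ll\lambda_{\max}\ll n$. An example is the matrix whose off-diagonal entries all equal $n^{-1/2}$.
- If the rows have equal norms, Theorem 8(c) shows that $\chi$ cannot be less than $1$. The values in Theorem 7(b) tend to $1$ as $\vartheta\to0$, so the noise condition is asymptotically exact in that regime.

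## 7 An Explicit Bound with Consistent Reads and Unit Step-size

The constant in (13) may be large. The following complementary bound has no unspecified constants.

**Proposition 10.** *Suppose that reads are consistent, $\beta=1$ and $\vartheta=\tau\lambda_{\max}/n<1/2$. Then for every $m$,*
$$
E_m\le\Big(1-\frac{(1-2\vartheta)\lambda_{\min}}n\Big)^mE_0.
$$

*Proof.* The case $\tau=0$ is the bound of [3], so let $\tau\ge1$. Put
$$
\bar\rho=\frac{\lambda_{\max}}n,\quad\epsilon=\frac{(1-2\vartheta)\lambda_{\min}}n,\quad q=1-\epsilon,\quad R_j=\frac{\mathbb E\|\mathbf r_j\|_2^2}n,\quad\mathbf h_j=\mathbf x_j-\mathbf x_{k(j)}.
$$
Below, $s$ and $t$ range over $k(j),\dots,j-1$. Expand $E_{j+1}$ about $\mathbf x_j$ and $E_j$ about $\mathbf x_{k(j)}$. Since $\mathbf r_j$ is determined before step $k(j)$, this gives
$$
E_{j+1}-qE_j=-R_j+\epsilon E_{k(j)}+\frac2n\sum_t\mathbb E\,\mathbf r_j^{\mathsf T}\Big(\frac{\mathbf A}n-\epsilon\mathbf I\Big)\mathbf r_t+\epsilon\,\mathbb E\|\mathbf h_j\|_{\mathbf A}^2.
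$$
The first two terms sum to at most $-2\vartheta R_j$. The third is at most $2(\bar\rho-\epsilon)\sum_t\sqrt{R_jR_t}$.

For the last term, note that a consistent response has $0\le v_i\le1$ for $i<\tau$. Indeed, $v_i$ is either $0$ or one of $y_0,\dots,y_i$, and these lie in $[1-a\tau,1]$ by induction. So (5) gives $\mathbb E\,\xi_s\hat e_t\ge0$ for $s<t$. Hence $\mathbb E\,\boldsymbol\Delta_s^{\mathsf T}\mathbf A\mathbf r_t\le\mathbb E\,\mathbf r_s^{\mathsf T}\mathbf A\mathbf r_t/n$, and
$$
\mathbb E\|\mathbf h_j\|_{\mathbf A}^2=\sum_tR_t+\frac2n\sum_{s<t}\mathbb E\,\boldsymbol\Delta_s^{\mathsf T}\mathbf A\mathbf r_t\le\big(1+\bar\rho(\tau-1)\big)\sum_tR_t.
$$
Multiply the recursion by $q^{-j-1}$, sum over $j<m$, and apply the arithmetic-geometric mean inequality. We obtain $q^{-m}E_m-E_0\le Z\sum_{j<m}q^{-j-1}R_j$, where
$$
Z=-2\vartheta+2(\bar\rho-\epsilon)\sum_{i=1}^\tau q^{-i/2}+\epsilon\big(1+\bar\rho(\tau-1)\big)\sum_{i=1}^\tau q^{-i}.
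$$
Since $\epsilon\tau\le\vartheta(1-2\vartheta)\le1/8$, we have $q^{-i}\le8/7$ and $q^{-i/2}\le1+4i\epsilon/7$. Therefore $Z\le\epsilon\tau(12\vartheta-4\bar\rho-6)/7\le0$. ∎

**Discussion:**

- By convexity, $(1-s\bar\rho)^m\le1-s/2$ whenever $0\le s\le1$ and $(1-\bar\rho)^m\le1/2$. Take $s=(1-2\vartheta)/\kappa$ and note that $\vartheta\le\rho\tau$. This recovers assertion (a) of the main theorem of [1]. The same reduction repeats in every later block of iterations, which gives assertion (b) of that theorem without its extra terms.

## 8 Convergence Bound without Atomic Writes

Suppose that a processor loads an entry, adds its correction, and stores the sum in a separate operation. Updates made to that entry in between are lost. If the load for step $j$ occurs at state $\mathbf x_{l(j)}$, the update in (2) becomes
$$
\boldsymbol\Delta_j=\mathbf d_j\mathbf d_j^{\mathsf T}(\beta\mathbf r_j-\mathbf f_j),\qquad\mathbf f_j=\mathbf x_j-\mathbf x_{l(j)}. \tag{17}
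$$
We assume that $\max(0,j-\tau)\le l(j)\le j$. We also assume that the indices $l(j)$, jointly with the schedule, are independent of the directions.

**Theorem 11.** *After enlarging $C$, Theorem 7 holds for update (17) as well, provided that $\tau\le n\nu^2/(C\Lambda^2)$, where $\Lambda=1+1/\delta$.*

*Proof.* Put $\tilde{\mathbf r}_j=\mathbf r_j-\mathbf f_j/\beta$. Then (3) holds with $\tilde{\mathbf r}_j$ in place of $\mathbf r_j$, and we define $R$ using $\tilde{\mathbf r}_j$.

For one eigenvector, let $f_j$ be the component of $\mathbf f_j$, with $f_{-1}=0$. Put $p_j=\hat e_j+f_j/(na)$, and redefine $\xi_j=D_j+ap_j$ for $j\ge0$. The component of $\tilde{\mathbf r}_j$ is $-\lambda p_j$. The $\xi_j$ are again orthogonal, with $\mathbb E\xi_j^2=\mathbb ED_j^2-a^2\mathbb Ep_j^2$. Expansion (5) holds with $\xi_t-f_t/n$ in place of $\xi_t$.

Let $V=\sum_{j<m}\omega_j\mathbb Ep_j^2$ and $F=\sum_{j<m}\omega_j\mathbb Ef_j^2$. Theorem 2, (14) and Young's convolution inequality give
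$$
\sqrt V\le\sqrt{\Gamma(e_0^2+W-a^2V)}+\frac{C\Lambda}{na}\sqrt F. \tag{18}
$$
To bound $F$, split each update in $\mathbf f_j$ into its conditional mean and a martingale difference. This gives
$$
\mathbb E\|\mathbf f_j\|_2^2\le\frac{2\beta^2}n\Big(1+\frac\tau n\Big)\sum_{t=l(j)}^{j-1}\mathbb E\|\tilde{\mathbf r}_t\|_2^2.
$$
Since $\tau\le n$ and $\mu\tau\le3/2$, the sum of $F$ over the eigenbasis is at most $C\beta^2\tau R$.

Square (18), using $(x+y)^2\le(1+\nu/8)x^2+(1+8/\nu)y^2$. The argument that led to (16) now gives
$$
2\beta R\le C\Lambda E_0+\Big(2-\frac\nu4+\frac{C\Lambda^2\tau}{\nu n}\Big)\beta R.
$$
With a large enough constant in the hypothesis on $\tau$, the last fraction is at most $\nu/8$. So again $\beta R\le C\Lambda E_0/\nu$.

Finally, by Cauchy-Schwarz and (14), the terms $f_t/n$ contribute at most $C\Lambda F/(n^2a)$ to $e^{2\mu m}\mathbb Ee_m^2$. Multiplied by $\lambda$ and summed, these contributions are at most $C\Lambda\beta R\tau/n\le C\beta R$. The bound (13) follows. ∎

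**Discussion:**

- For fixed $\theta$, $\nu$ and $\delta$, the extra hypothesis asks only that $\tau$ be a small fraction of $n$. It holds automatically when $\beta\lambda_{\max}$ is large.

## 9 Conclusions and Future Work

When sampling noise is small, AsyRGS tolerates delays up to $\frac32n/(\beta\lambda_{\max})$ and no further. Consistent reads do not raise this threshold. Below it, the method needs no synchronization, and on ill-conditioned systems it converges at the synchronous rate to leading order.

Three questions remain. We do not know the exact boundary when stability and noise both matter, as they do for sparse matrices at unit step-size. It would also be useful to find the true growth of the prefactor as $\theta\to3/2$. Finally, our decomposition along eigenvectors uses the independence of the delays and the uniform choice of rows. Distributed-memory schedules, in which a node always sees its own updates, will need a different argument.
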